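\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,enumitem,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[ISS in weak norms for Dirichlet boundary control]{Input-to-state stability in weak norms for Dirichlet boundary control: Sharp limits for monotone semilinear heat equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the heat equation on a smooth bounded domain, with Dirichlet control in $L^2(\partial\Omega)$ and a nondecreasing, locally Lipschitz absorption $g$ with $g(0)=0$. The linear equation becomes $L^2$-input-to-state stable (ISS) when the state is measured in $H^{-1}$, and the same remedy has been suggested for the cubic equation. For $0<\sigma\le1$ we determine all $g$ and all $q$ for which classical solutions satisfy an $L^q$-ISS estimate in $H^{-\sigma}$. For $g(y)=|y|^{p-1}y$ with $1<p<5$ we also show that if $L^2$-ISS holds in some norm given by a positive nonincreasing function of the Dirichlet operator $-\Delta$, then it holds in $H^{-1/2}$. For the cubic equation there is no such norm, in any dimension.
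\end{abstract}

\maketitle

\section{Introduction}

Input-to-state stability (ISS) of a boundary control system involves two norms, one for the input and one for the state. For linear systems one of them can be traded against the other. As an example, think of a body $\Omega\subset\R^n$ whose temperature is prescribed at the boundary and which loses heat in its interior,
\begin{equation}\label{eq:sys}
\left\{\begin{aligned}
\dot x&=\Delta x-ax-g(x)&&\text{in }\Omega\times(0,\infty),\\
x&=u&&\text{on }\partial\Omega\times(0,\infty),\\
x(\cdot,0)&=x_0&&\text{in }\Omega.
\end{aligned}\right.
\end{equation}
Throughout, $\Omega$ is a bounded domain with $C^\infty$-boundary, $a\ge0$, and $g:\R\to\R$ is locally Lipschitz and nondecreasing with $g(0)=0$. The input space is $U=L^2(\partial\Omega)$. We call \eqref{eq:sys} \emph{$L^q$-ISS} in a norm $\|\cdot\|$ if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that all classical solutions satisfy
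\begin{equation}\label{eq:iss}
\|x(t)\|\le\beta(\|x_0\|,t)+\gamma\big(\|u\|_{L^q(0,t;U)}\big),\qquad t>0.
\end{equation}

For $g=0$ the system is not $L^2$-ISS in $L^2(\Omega)$, but it is $L^2$-ISS in $H^{-1}(\Omega)$. Schwenninger \cite[Sec.~1]{S} singles out $L^q$-ISS for semilinear equations with Dirichlet control as an open problem. In \cite[Sec.~4]{S} he proposes the same change of state space for $g(y)=y^3$, $a>0$ and $n\le3$, with the estimate
\begin{equation}\label{eq:claim}
\|x(t)\|_{H^{-1}}\lesssim\ee^{-at}\|x_0\|_{H^{-1}}+\|u\|_{L^2(0,t;U)}.
\end{equation}
This note determines how far that idea can be taken.

Our first goal is a complete answer in the spaces $H^{-\sigma}$, $0<\sigma\le1$. Put
\[
P=1+\frac4{n+2\sigma},\qquad r=\frac{2(n+2)}{n+2\sigma},\qquad q_\sigma=\frac4{1+2\sigma},
\]
and, for $y\ge0$,
\[
\Theta(y)=\begin{cases}y^P,&2\sigma<n,\\ y^r\big/\sqrt{\log(\ee+y)},&2\sigma=n,\\ y^r,&2\sigma>n.\end{cases}
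\]
Theorem \ref{thm:main} states that \eqref{eq:sys} is $L^q$-ISS in $H^{-\sigma}$ if and only if the following two conditions hold:
\begin{gather}
|g(y)|\lesssim\Theta(|y|)\quad\text{for }|y|\ge1,\tag{G}\label{G}\\
q>q_\sigma,\quad\text{or}\quad q=q_\sigma\text{ and }\sigma\ge\tfrac12.\tag{Q}\label{Q}
\end{gather}
In particular \eqref{eq:claim} is false for the cubic equation, even if general comparison functions are allowed. The proof consists of three tasks:
\begin{enumerate}[label=(\Roman*)]
\item derive the ISS estimate from \eqref{G} and \eqref{Q} (Section \ref{sec:suff});
\item show that the undisturbed system is unstable if \eqref{G} fails (Section \ref{sec:inst});
\item show that an absorption satisfying \eqref{G} cannot improve on \eqref{Q} (Section \ref{sec:layer}).
\end{enumerate}
The mechanism behind (II) is simple. A function can be small in $H^{-\sigma}$ because its positive and negative parts cancel. A superlinear absorption removes tall positive peaks faster than a shallow negative background, and this destroys the cancellation.

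For $n=1$ and $\sigma=\frac12$ the cubic misses \eqref{G} only by a logarithm, so one might hope for a finer scale of spaces. Our second goal is to rule this out. Theorem \ref{thm:spectral} shows that for $g(y)=|y|^{p-1}y$, $1<p<5$, no norm defined by a positive nonincreasing function of $-\Delta$ yields $L^2$-ISS unless $H^{-1/2}$ already does.

\subsection{ISS and semilinear heat equations in weak norms --- earlier results}
For Neumann and Robin control, $L^q$-ISS of semilinear equations with $q\ge2$ is treated in \cite{ZZ1} and \cite[Thm.~3.4]{S}. For Dirichlet control, Mironchenko, Karafyllis and Krstic \cite{MKK} obtain $L^\infty$-ISS by monotonicity, and Zheng and Zhu \cite{ZZ2} obtain $L^q$-ISS in a weighted $L^1$-norm. These state norms do not see cancellations. For the linear heat equation in $L^2(0,1)$ the exact range is $q>4$, see \cite{PS}. Endpoint exponents for linear parabolic systems are studied in \cite{HK,PS}, and we claim no novelty for $g=0$.

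The closest results concern uncontrolled equations on $\R^n$ or the torus. Ribaud \cite{R} proved local well-posedness in Sobolev spaces, including some of negative order, for nonlinearities of power type. Molinet and Tayachi \cite{MT} showed that $H^{-1}$ is the exact endpoint for the one-dimensional equation with nonlinearity $\pm x^2$. Ill-posedness for quadratic equations in low dimensions is also due to Iwabuchi and Ogawa \cite{IO}. Chevyrev, Oh and Wang \cite{COW} proved norm inflation for the cubic heat equation in $B^s_{\infty,\infty}$, $s\le-\frac23$. On the torus this already implies instability of the cubic equation in $H^{-1}$.

The idea of exploiting a transfer from high to low frequencies comes from \cite{COW,IO,MT} and their predecessors. Those proofs expand the solution into multilinear terms, which is not possible for a general monotone $g$. We use a mass balance instead. It works on domains, gives the exact growth threshold including the logarithm, and applies to the general norms of Section \ref{sec:spectral}. A model for characterizing all monotone nonlinearities is the work of Laister, Robinson, Sier\.z\c{e}ga and Vidal-L\'opez \cite{LRSV} on local existence in Lebesgue spaces for equations with a source.

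\subsection{Notation}
All functions are real-valued, and $\mathcal K$, $\mathcal{KL}$ are the usual comparison classes \cite{S}. We write $\langle\cdot,\cdot\rangle$ for the scalar product of $L^2(\Omega)$ and $B_R$ for the open ball of radius $R$ about $0$. We assume $0\in\Omega$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that do not depend on the quantities being varied.

Let $A=\Delta-a$ on $H^2(\Omega)\cap H^1_0(\Omega)$, let $T$ be the positive semigroup it generates, and let $\lambda_1>0$ be the least eigenvalue of $-A$. For $s\in\R$ put
\[
\|f\|_s=\|(-A)^{s/2}f\|_{L^2(\Omega)}.
\]
By $H^{-\sigma}$ we mean the completion of $L^2(\Omega)$ in $\|\cdot\|_{-\sigma}$, which is $X_{-\sigma/2}$ in \cite{S}. For $0<\sigma\le1$ this is the usual Sobolev space, where $H^{-1/2}$ is understood as the dual of $H^{1/2}_{00}(\Omega)$.

A (classical) solution is a function $x\in C^{2,1}(\overline\Omega\times[0,\infty))$ satisfying \eqref{eq:sys}. By the maximum principle and Schauder theory \cite{LSU}, a unique solution exists if $x_0\in C_c^\infty(\Omega)$ and $u$ is smooth and vanishes near $t=0$. All our counterexamples use such data. If $u=0$, the $L^1$- and $L^2$-norms of a solution are nonincreasing.

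We abbreviate $h(y)=ay+g(y)$. Note that $\Theta(y)/y^P$ is nonincreasing and that $\Theta(y)/y^{p_0}$ is nondecreasing for some $p_0>1$. If $2\sigma=n$, then $r=P\ge2$ and one can take $p_0=\frac32$.

\section{ISS estimates in negative Sobolev spaces}\label{sec:suff}

We begin with standard linear estimates, cf.\ \cite{HK}. Let $\omega=\lambda_1/2$ and $S(t)=\ee^{\omega t}T(t)$.

\begin{lemma}\label{lem:lin}
\begin{enumerate}[label=(\roman*)]
\item If $-1\le s\le1$, $s<\frac n2$ and $b=\frac{2(n+2)}{n-2s}$, then $\|S(\cdot)f\|_{L^b(\Omega\times(0,\infty))}\lesssim\|f\|_s$.
\item If $0\le s\le1$, then $\|\partial_\nu S(t)f\|_U\lesssim t^{-(3-2s)/4}\|f\|_s$ for $t>0$.
\item If $0<\sigma\le1$ and \eqref{Q} holds, then $\|\partial_\nu T(\cdot)f\|_{L^{q'}(0,\infty;U)}\lesssim\|f\|_\sigma$, where $q'$ is the H\"older conjugate of $q$.
\end{enumerate}
\end{lemma}

\begin{proof}
The multiplicative trace inequality and elliptic regularity give $\|\partial_\nu f\|_U^2\lesssim\|f\|_1\|f\|_2$. By the spectral theorem this implies (ii).

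Now let $|\cdot|$ be either $\|\cdot\|_{L^b(\Omega)}$ or $\|\partial_\nu\cdot\|_U$. Suppose that $|S(t)f|\lesssim t^{-\vartheta}\|f\|_0$ and that $\frac1b=\vartheta-\frac s2\in(0,\frac12]$ with $s\le1$. Writing $S(t)f=-\int_t^\infty S(\frac\tau2)(A+\omega)S(\frac\tau2)f\dd\tau$, we get
\[
t^{1/b}|S(t)f|\lesssim\int_t^\infty\Big(\frac t\tau\Big)^{1/b}F(\tau)\frac{\mathrm d\tau}\tau,\qquad F(\tau)=\tau^{1-s/2}\|AS(\tfrac\tau2)f\|_0.
\]
By the spectral theorem, the norms of $F$ in $L^2(\mathrm d\tau/\tau)$ and in $L^\infty$ are $\lesssim\|f\|_s$. Hence so is its norm in $L^b(\mathrm d\tau/\tau)$. Hardy's inequality yields $\int_0^\infty|S(t)f|^b\dd t\lesssim\|f\|_s^b$.

The heat kernel bound allows $\vartheta=\frac n2(\frac12-\frac1b)$ for the $L^b$-norm, which gives (i). Taking $\vartheta=\frac34$ from (ii) and $s=\sigma\ge\frac12$ gives (iii) for $q=q_\sigma$, since $q_\sigma'=\frac4{3-2\sigma}\ge2$. For $q>q_\sigma$, (iii) follows by integrating (ii) against $\ee^{-\omega t}$.
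\end{proof}

We need two more facts for $0<\sigma\le1$. First,
\begin{equation}\label{eq:abs}
\big\||\phi|\big\|_\sigma\le\|\phi\|_\sigma .
\end{equation}
This is classical for $\sigma=1$. For $\sigma<1$ it follows from the positivity of $T$ and the formula $\|\phi\|_\sigma^2=c_\sigma\int_0^\infty\langle\phi-T(t)\phi,\phi\rangle t^{-1-\sigma}\dd t$. Second, by interpolation the zero extension of $\phi$ has $H^\sigma(\R^n)$-norm $\lesssim\|\phi\|_\sigma$. So the inequalities of Sobolev and Trudinger (see \cite{O} for fractional order) provide $C,\alpha>0$ such that $\|\phi\|_\sigma\le1$ implies
\begin{equation}\label{eq:trud}
\|\phi\|_{L^\infty}\le C\quad\text{if }2\sigma>n,\qquad\int_\Omega\ee^{\alpha\phi^2}\le C\quad\text{if }2\sigma=n.
\end{equation}

The next lemma is a form of Kato's inequality. Because $g$ is monotone, its right-hand side involves only the linear evolution of $x_0$.

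\begin{lemma}\label{lem:kato}
Let $x$ be a solution, $t>0$ and $0\le\phi\in L^2(\Omega)$. With $w(\tau)=T(\tau)x_0$ and $z(\tau)=T(t-\tau)\phi$,
\[
\int_\Omega|x(t)-w(t)|\,\phi\le\int_0^t\!\!\int_\Omega|g(w)|\,z+\int_0^t\!\!\int_{\partial\Omega}|u|\,|\partial_\nu z|.
\]
\end{lemma}

\begin{proof}
Let $v=x-w$ and $j(y)=\sqrt{y^2+\varepsilon^2}-\varepsilon$. Then $j''\ge0$, $|j'|\le1$ and $0\le j(y)\le yj'(y)$. Moreover $j'(v)\,(g(w+v)-g(w))\ge0$. Hence
\[
(\partial_\tau-\Delta+a)j(v)\le-j'(v)g(w+v)\le|g(w)|.
\]
For $0<\tau<t$ the functions $w$ and $z$ are smooth on $\overline\Omega$ and vanish on $\partial\Omega$, and $z\ge0$. Green's formula gives
\[
\frac{\mathrm d}{\mathrm d\tau}\int_\Omega j(v)z\le\int_\Omega|g(w)|z-\int_{\partial\Omega}j(u)\,\partial_\nu z .
\]
Integrate over $(0,t)$, use that $v(\tau)\to0$ in $L^2(\Omega)$ as $\tau\to0$, and let $\varepsilon\to0$.
\end{proof}

\begin{proposition}\label{prop:suff}
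Let $0<\sigma\le1$ and assume \eqref{G} and \eqref{Q}. Then all solutions satisfy
\begin{equation}\label{eq:est}
\|x(t)\|_{-\sigma}\lesssim\ee^{-\lambda_1t/4}\big(\|x_0\|_{-\sigma}+\|x_0\|_{-\sigma}^P\big)+\|u\|_{L^q(0,t;U)},\qquad t>0.
\end{equation}
\end{proposition}

\begin{proof}
By duality and \eqref{eq:abs}, it suffices to bound the right-hand side in Lemma \ref{lem:kato} for $\phi\ge0$ with $\|\phi\|_\sigma\le1$. The boundary term is $\lesssim\|u\|_{L^q(0,t;U)}$ by Lemma \ref{lem:lin}(iii).

For the other term we may assume $\kappa=\|x_0\|_{-\sigma}>0$. Put $W(\tau)=|S(\tau)x_0|/\kappa$ and $Z(\tau)=S(t-\tau)\phi$. We have $|g(y)|\lesssim|y|+\Theta(|y|)$ on $\R$, so the monotonicity properties of $\Theta$ give
\[
|g(w)|\,z\lesssim\ee^{-\omega t}(\kappa+\kappa^P)\,\big(W+\Theta(W)\big)Z.
\]
It remains to show that the integral of $(W+\Theta(W))Z$ over $\Omega\times(0,t)$ is $\lesssim1+t$. We know that $\|Z(\tau)\|_\sigma\le1$, and $\iint W^r\lesssim1$ by Lemma \ref{lem:lin}(i) with $s=-\sigma$. Since $r\ge2$, we have $WZ\le1+W^r+Z^2$. For $\Theta(W)Z$ there are three cases.

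If $2\sigma<n$, let $b=\frac{2(n+2)}{n-2\sigma}$. Then $\frac Pr+\frac1b=1$, so $W^PZ\le W^r+Z^b$. Lemma \ref{lem:lin}(i) with $s=\sigma$ gives $\iint Z^b\lesssim1$.

If $2\sigma>n$, then $\Theta(W)Z\le CW^r$ by \eqref{eq:trud}.

If $2\sigma=n$, choose $K>0$ with $r/K^2<\alpha$. At each point either $Z\le K\sqrt{\log(\ee+W)}$ or $W\le\ee^{Z^2/K^2}$. Thus
\[
\Theta(W)Z\le KW^r+Z\ee^{rZ^2/K^2}\lesssim W^r+\ee^{\alpha Z^2},
\]
and \eqref{eq:trud} applies.
\end{proof}

\section{Instability of the undisturbed system}\label{sec:inst}

In this section $u=0$. For an amplitude $M>0$ we write
\[
\Lambda=h(M)/M
\]
for the corresponding absorption rate. As $g$ may be irregular, we first select amplitudes at which this rate is much larger than at far smaller amplitudes.

\begin{definition}\label{def:super}
Let $\mathcal M\subset(0,\infty)$ be unbounded. We call $h$ \emph{superlinear along $\mathcal M$} if $\Lambda\to\infty$ as $M\to\infty$ in $\mathcal M$, and if for every $\theta>0$ there is $\delta\in(0,1)$ such that, for all large $M\in\mathcal M$,
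\[
|h(y)|\le\theta\Lambda|y|\qquad\text{whenever }|y|\le\delta M.
\]
\end{definition}

For $g(y)=|y|^{p-1}y$ with $p>1$ one can take $\mathcal M=[1,\infty)$. In general we may replace $g(y)$ by $-g(-y)$, which only changes the sign of the solutions.

\begin{lemma}\label{lem:select}
Let $\Xi:(0,\infty)\to(0,\infty)$ be continuous, with $\Xi(y)/y^{p_0}$ nondecreasing for some $p_0>1$. Suppose that $|g(y)|/\Xi(|y|)$ is unbounded on $|y|\ge1$. Then, possibly after the above replacement, $h$ is superlinear along a sequence $M\to\infty$ on which $h(M)/\Xi(M)\to\infty$.
\end{lemma}

\begin{proof}
The function $F(y)=|h(y)|/(|y|+\Xi(|y|))$ is continuous on $\R\setminus\{0\}$, bounded on bounded sets, and unbounded. So there are $y_i$ with $|y_i|\to\infty$, $F(y_i)\to\infty$ and $F(y)\le F(y_i)$ for $0<|y|\le|y_i|$. We may assume that all $y_i$ are positive. For $M=y_i$ we have $\Lambda\ge F(M)\Xi(M)/M$. For $0<|y|\le\delta M$ it follows that
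\[
\frac{|h(y)|}{|y|}\le F(M)\Big(1+\delta^{p_0-1}\frac{\Xi(M)}M\Big)\le\Big(\frac M{\Xi(M)}+\delta^{p_0-1}\Big)\Lambda .
\]
Since $M/\Xi(M)\to0$, the assertion follows.
\end{proof}

The following lemma is the main construction. The initial state consists of $N$ peaks of height $3M$ and width of order $\rho$, each compensated by a shallow background.

\begin{lemma}[Loss of cancellation]\label{lem:mass}
Let $h$ be superlinear along $\mathcal M$ and let $k\in\N$. There are $c,C>0$ with the following property. Let $M\in\mathcal M$ be large, and let $\rho>0$, $N\in\N$ and $\phi\in C_c^\infty(\Omega)$ satisfy
\begin{equation}\label{eq:hyp}
\Lambda\rho^2\le1,\qquad0\le\phi\le1,\qquad\phi=1\text{ on }B_{CN^{1/n}\rho},\qquad\|\Delta\phi\|_{L^\infty}\le c\Lambda.
\end{equation}
Then there are $x_0\in C_c^\infty(\Omega)$ and $t_*\in(0,\rho^2]$ such that the solution with $u=0$ satisfies
\begin{gather*}
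\|x_0\|_{-s}\lesssim MN^{1/2}\rho^{s+n/2}\quad(0\le s\le k),\qquad\|x_0\|_{L^1}\lesssim MN\rho^n,\\
|\langle x(t_*),\phi\rangle|\gtrsim h(M)N\rho^{n+2}.
\end{gather*}
The constants do not depend on $M$, $\rho$, $N$ or $\phi$.
\end{lemma}

\begin{proof}
\emph{Step 1: the profile.} Fix a nonzero $\zeta_0\in C_c^\infty(B_1)$ with $0\le\zeta_0\le1$. Fix $\psi_0\in C_c^\infty(B_2)$ with $0\le\psi_0\le3$ and $\psi_0=3$ on $B_1$. Choose $\kappa\in C_c^\infty(\R^n\setminus\overline{B_1})$ with $\int\kappa\pi=\pi(0)$ for all polynomials $\pi$ of degree less than $k$. This is possible because monomials are linearly independent on open sets. Put
\[
K=(1+\|\kappa\|_{L^1})\frac{\|\psi_0\|_{L^1}}{\|\zeta_0\|_{L^1}},\qquad c=\theta=\frac1{8K},
\]
and take $\delta$ from Definition \ref{def:super}. Let
\[
\psi=\psi_0-\psi_0*\big(b^{-n}\kappa(\cdot/b)\big),
\]
with $b\ge4$ so large that the convolution is at most $\delta$ in modulus. The convolution vanishes on $B_2$. Hence $-\delta\le\psi\le3$, $\psi=3$ on $B_1$, and $\|\psi\|_{L^1}\le K\|\zeta_0\|_{L^1}$. Moreover $\psi$ is orthogonal to all polynomials of degree less than $k$. Let $B_D$ contain its support.

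\emph{Step 2: the initial state.} For a suitable $C=C(n,D)$, the ball $B_{CN^{1/n}\rho}$ contains $N$ disjoint balls $\xi_i+B_{D\rho}$. Define
\[
x_0=M\sum_{i=1}^N\psi\Big(\frac{\cdot-\xi_i}\rho\Big),\qquad\zeta=\sum_{i=1}^N\zeta_0\Big(\frac{\cdot-\xi_i}\rho\Big),\qquad\mu=M\int_\Omega\zeta\asymp MN\rho^n.
\]
Clearly $\|x_0\|_0\lesssim MN^{1/2}\rho^{n/2}$ and $\|x_0\|_{L^1}\le K\mu$. In $\langle x_0,f\rangle$ we may subtract from $f$ a polynomial of degree less than $k$ on each ball. The inequalities of Poincar\'e and Cauchy--Schwarz then give
\[
|\langle x_0,f\rangle|\lesssim MN^{1/2}\rho^{k+n/2}\|f\|_{H^k(\Omega)}\lesssim MN^{1/2}\rho^{k+n/2}\|f\|_k.
\]
This proves the bound on $\|x_0\|_{-s}$ for $s=k$, and the other $s$ follow by interpolation. We also record that
\begin{equation}\label{eq:basic}
\langle x_0,\zeta\rangle=3\mu,\quad\langle x_0,\phi\rangle=0,\quad-\delta M\le x\le3M,\quad\|x(t)\|_{L^1}\le K\mu,
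\end{equation}
where the pointwise bounds come from the maximum principle.

\emph{Step 3: the peaks lose mass.} Let $t_*=c_0\rho^2$ with $c_0=\min\{1,(2K\|\Delta\zeta_0\|_{L^\infty})^{-1}\}$. We claim that
\begin{equation}\label{eq:L}
L:=\int_0^{t_*}\!\!\int_\Omega h(x)^+\zeta\ \ge\ \tfrac12t_*\Lambda\mu .
\end{equation}
Since $t_*\Lambda\le1$, this is clear if $L\ge\mu/2$. Otherwise, testing the equation with $\zeta$ gives, for $t\le t_*$,
\[
\langle x(t),\zeta\rangle\ge3\mu-t_*K\mu\|\Delta\zeta\|_{L^\infty}-L\ge2\mu.
\]
On the other hand $x\le3M$ implies $\langle x(t),\zeta\rangle\le\mu+2M\int_{\{x(t)\ge M\}}\zeta$. So $\int_{\{x(t)\ge M\}}\zeta\ge\mu/(2M)$ for all $t\le t_*$. On this set $h(x)\ge h(M)=\Lambda M$, and \eqref{eq:L} follows.

\emph{Step 4: the background loses less.} By \eqref{eq:basic} and the choice of $\delta$, the negative part of $h(x)$ is at most $\theta\Lambda|x|$. We test the equation with $\phi$ and use $\zeta\le\phi\le1$:
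\[
\langle x(t_*),\phi\rangle\le t_*K\mu\|\Delta\phi\|_{L^\infty}+t_*K\mu\,\theta\Lambda-L\le\big(\tfrac18+\tfrac18-\tfrac12\big)t_*\Lambda\mu.
\]
As $t_*\Lambda\mu\asymp h(M)N\rho^{n+2}$, the proof is complete.
\end{proof}

Fix $R_0\le1$ with $B_{2R_0}\subset\Omega$, and $\chi\in C_c^\infty(B_2)$ with $0\le\chi\le1$ and $\chi=1$ on $B_1$. For $R\le R_0$ the functions $\chi_R=\chi(\cdot/R)$ satisfy
\[
\|\Delta\chi_R\|_{L^\infty}\lesssim R^{-2},\qquad\|\chi_R\|_s\lesssim R^{n/2-s}\quad(0\le s\le2).
\]
We will often fill the ball $B_R$ with peaks. That is, we take $\rho=\Lambda^{-1/2}$, $\phi=\chi_R$ and $N=\lfloor(R/(C\rho))^n\rfloor$. If $M\in\mathcal M$ and $R/\rho$ are large, then \eqref{eq:hyp} holds and Lemma \ref{lem:mass} gives
\begin{equation}\label{eq:filled}
\|x_0\|_{-s}\lesssim MR^{n/2}\rho^s\quad(0\le s\le k),\qquad|\langle x(t_*),\chi_R\rangle|\gtrsim MR^n.
\end{equation}

\begin{proposition}[Norm inflation]\label{prop:infl}
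Let $0<\sigma\le1$ and suppose that \eqref{G} fails. Then for every $\varepsilon>0$ there are $x_0\in C_c^\infty(\Omega)$ and $t_*\in(0,\varepsilon)$ such that the solution with $u=0$ satisfies
\[
\|x_0\|_{-\sigma}<\varepsilon,\qquad\|x(t_*)\|_{-\sigma}>1/\varepsilon.
\]
\end{proposition}

\begin{proof}
Take the sequence $M\to\infty$ of Lemma \ref{lem:select} with $\Xi=\Theta$, and use Lemma \ref{lem:mass} with $k=1$. Then $t_*\le1/\Lambda\to0$. Put $E=M\Lambda^{-(n+2\sigma)/4}$. After passing to a subsequence, either $E\to0$ or $\inf E>0$.

\emph{Case 1: $E\to0$.} Let $H>0$ be arbitrary. Put $\rho=\Lambda^{-1/2}$ and define $R$ by $MR^{\sigma+n/2}=H$. Then $R\to0$ and $(R/\rho)^{\sigma+n/2}=H/E\to\infty$. So \eqref{eq:filled} applies for large $M$ and yields
\[
\|x_0\|_{-\sigma}\lesssim H(\rho/R)^\sigma\to0,\qquad\|x(t_*)\|_{-\sigma}\gtrsim\frac{MR^n}{\|\chi_R\|_\sigma}\gtrsim H,
\]
with constants independent of $H$.

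\emph{Case 2: $\inf E>0$.} Then $h(M)\lesssim M^P$. Since $h(M)/\Theta(M)\to\infty$, this forces $2\sigma\ge n$. Let $0<\eta\le\inf E$ be arbitrary. Take $N=1$ and define $\rho$ by $M\rho^{\sigma+n/2}=\eta$. Then $\Lambda\rho^2\le1$ and $\rho^{n+2}=(\eta/M)^r$. For any $\phi$ as in \eqref{eq:hyp} we obtain
\[
\|x_0\|_{-\sigma}\lesssim\eta,\qquad\|x(t_*)\|_{-\sigma}\gtrsim\eta^r\frac{h(M)}{M^r\|\phi\|_\sigma}.
\]
It therefore suffices to find $\phi$ with $M^r\|\phi\|_\sigma\lesssim\Theta(M)$. If $2\sigma>n$, take $\phi=\chi_{R_0}$. If $2\sigma=n$, take
\[
\phi=\frac1J\sum_{j=1}^J\chi_{2^{-j}R_0},\qquad J=\big\lfloor\tfrac14\log_2\Lambda\big\rfloor.
\]
This function equals $1$ on the ball of radius $R_0\Lambda^{-1/4}$, and $\|\Delta\phi\|_{L^\infty}\lesssim\Lambda^{1/2}$. So \eqref{eq:hyp} holds for large $M$. For $R\le R'\le R_0$ we have
\[
|\langle(-A)^{\sigma/2}\chi_R,(-A)^{\sigma/2}\chi_{R'}\rangle|\le\|\chi_R\|_0\|\chi_{R'}\|_{2\sigma}\lesssim(R/R')^{n/2}.
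\]
Summing gives $\|\phi\|_\sigma^2\lesssim1/J$. Finally $J\gtrsim\log M$, because $\Lambda\gtrsim M^{p_0-1}$.
\end{proof}

Estimate \eqref{eq:est} is not linear in $\|x_0\|_{-\sigma}$, in contrast to \eqref{eq:claim}. This cannot be avoided for any superlinear power.

\begin{proposition}\label{prop:linear}
Let $0<\sigma\le1$ and suppose that $\limsup_{|y|\to\infty}|g(y)|/|y|^p>0$ for some $p>1$. Then there is no constant $C$ such that $\|x(t)\|_{-\sigma}\le C\|x_0\|_{-\sigma}$ for all $t>0$ and all solutions with $u=0$.
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:select} with $\Xi(y)=y^{(1+p)/2}$, and \eqref{eq:filled} with $R=R_0$. Then $\|x_0\|_{-\sigma}\lesssim M\Lambda^{-\sigma/2}$ and $\|x(t_*)\|_{-\sigma}\gtrsim M$, while $\Lambda\to\infty$.
\end{proof}

\section{Boundary layers and the characterization of ISS}\label{sec:layer}

The necessity of \eqref{Q} does not follow by linearization, because the gain $\gamma$ in \eqref{eq:iss} may be nonlinear. We construct large states directly.

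Let $d(\xi)=\operatorname{dist}(\xi,\partial\Omega)$. Choose $\ell_0\in(0,\frac12]$ such that $d$ is smooth and $\ell_0|\Delta d|\le1$ on $\{d\le\ell_0\}$. Fix a nonzero $\Psi\in C_c^\infty(0,\frac12)$ with $0\le\Psi\le\frac16$, and put $\Psi_\ell=\Psi(d/\ell)$ for $0<\ell\le\ell_0$. Then
\begin{equation}\label{eq:Psi}
\|\Psi_\ell\|_0\asymp\ell^{1/2},\qquad\|\Psi_\ell\|_1\lesssim\ell^{-1/2}.
\end{equation}

\begin{lemma}\label{lem:layer}
Let $M>0$ and $0<\ell\le\ell_0$ satisfy $7h(M)\ell^2\le M$. Let $x$ be a solution with $x_0=0$, $u\ge0$, and $u\ge M$ on $\partial\Omega\times[1-\ell^2,1]$. Then $x(1)\ge M\Psi_\ell$.
\end{lemma}

\begin{proof}
By the maximum principle $x\ge0$. Put
\[
\eta=1-\frac d\ell-\frac{1-t}{\ell^2},\qquad z=M\,\frac{\ee^{3\eta}-1}{\ee^3-1},\qquad Q=\{(\xi,t)\in\Omega\times(0,1]:\eta>0\}.
\]
On $Q$ we have $0\le z\le M$ and, since $|\nabla d|=1$ and $\ee^3-1<21$,
\[
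\dot z-\Delta z=\frac M{\ell^2}\,\frac{3\ee^{3\eta}}{\ee^3-1}\,(-2+\ell\Delta d)<-\frac M{7\ell^2}\le-h(M).
\]
Suppose that $z-x$ has a positive maximum on $\overline Q$. It cannot be attained where $\eta=0$ or $\xi\in\partial\Omega$, so it is attained in $Q$. At that point $x<z\le M$, and
\[
0\le(\partial_t-\Delta)(z-x)<-h(M)+h(x)\le0,
\]
which is impossible. Hence $x\ge z$ on $Q$. For $t=1$ and $d\le\ell/2$ this gives $x\ge M/(\ee^{3/2}+1)>M/6$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\Omega\subset\R^n$ be a smooth bounded domain, $a\ge0$, and let $g$ be locally Lipschitz and nondecreasing with $g(0)=0$. Let $0<\sigma\le1$ and $1\le q\le\infty$. Then the following assertions are equivalent.
\begin{enumerate}[label=(\roman*)]
\item System \eqref{eq:sys} is $L^q$-ISS in $H^{-\sigma}$.
\item Conditions \eqref{G} and \eqref{Q} hold.
\item All classical solutions satisfy \eqref{eq:est}.
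\end{enumerate}
\end{theorem}

\begin{proof}
Proposition \ref{prop:suff} shows that (ii) implies (iii), and (iii) clearly implies (i). By Proposition \ref{prop:infl}, (i) implies \eqref{G}. It remains to show that (i) fails if \eqref{G} holds and \eqref{Q} does not.

Since $P\le1+q_\sigma$, condition \eqref{G} gives $h(y)\lesssim y+y^{1+q_\sigma}$ for $y\ge0$. For $\varepsilon>0$, $N\in\N$ and $j=1,\dots,N$ put
\[
\ell_j=2^{-j}\varepsilon,\qquad M_j=\varepsilon\,\ell_j^{-\sigma-1/2}=\varepsilon\,\ell_j^{-2/q_\sigma}.
\]
Then $h(M_j)\ell_j^2/M_j\lesssim\varepsilon^2+\varepsilon^{q_\sigma}$. So for small $\varepsilon$, independently of $N$, all pairs $(M_j,\ell_j)$ satisfy the assumption of Lemma \ref{lem:layer}. Choose a smooth input $u\ge\max_jM_j\mathbf 1_{[1-\ell_j^2,1]}$, constant in space and vanishing near $t=0$, with
\begin{equation}\label{eq:unorm}
\|u\|_{L^q(0,1;U)}^q\lesssim\sum_{j=1}^NM_j^q\ell_j^2=\varepsilon^q\sum_{j=1}^N\ell_j^{2(1-q/q_\sigma)}.
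\end{equation}
The solution with $x_0=0$ satisfies $x(1)\ge M_j\Psi_{\ell_j}$ for every $j$. We use the positivity of $T$, Jensen's inequality for the spectral measure, and \eqref{eq:Psi}. For $t\le\ell_j^2$ they give
\[
\|T(t)x(1)\|_0\ge M_j\|T(t)\Psi_{\ell_j}\|_0\ge M_j\|\Psi_{\ell_j}\|_0\exp\Big(-t\frac{\|\Psi_{\ell_j}\|_1^2}{\|\Psi_{\ell_j}\|_0^2}\Big)\gtrsim M_j\ell_j^{1/2}.
\]
The intervals $(\ell_j^2/4,\ell_j^2)$ are disjoint, and therefore
\[
\|x(1)\|_{-\sigma}^2=\frac{2^\sigma}{\Gamma(\sigma)}\int_0^\infty t^{\sigma-1}\|T(t)x(1)\|_0^2\dd t\gtrsim\sum_{j=1}^NM_j^2\ell_j^{1+2\sigma}=N\varepsilon^2.
\]
If $q<q_\sigma$, fix $\varepsilon$ and let $N\to\infty$. If $q=q_\sigma$ and $\sigma<\frac12$, then $q>2$; take $N=\lceil\varepsilon^{-q}\rceil$ and let $\varepsilon\to0$. In both cases \eqref{eq:unorm} stays bounded while $\|x(1)\|_{-\sigma}\to\infty$. This contradicts \eqref{eq:iss}.
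\end{proof}

\begin{example}[Power nonlinearities]\label{ex:power}
Let $g(y)=|y|^{p-1}y$ with $p>1$. By Theorem \ref{thm:main}, system \eqref{eq:sys} is $L^2$-ISS in $H^{-1}$, respectively $H^{-1/2}$, exactly for the following exponents.
\[
\begin{array}{c|ccc}
&n=1&n=2&n\ge3\\\hline
H^{-1}&p\le2&p<2&p\le1+4/(n+2)\\
H^{-1/2}&p<3&p\le7/3&p\le1+4/(n+1)
\end{array}
\]
The cubic appears nowhere in this table. By Proposition \ref{prop:linear}, the linear estimate \eqref{eq:claim} fails for every $p>1$.
\end{example}

\section{Beyond the Sobolev scale}\label{sec:spectral}

By a \emph{weight} we mean a nonincreasing function $m:[\lambda_1,\infty)\to(0,\infty)$. No regularity is assumed. Put
\[
\|f\|_{(m)}=\|m(-A)f\|_{L^2(\Omega)}.
\]
These norms include those of $L^2(\Omega)$, of $H^{-\sigma}$ for every $\sigma>0$, and of their logarithmic refinements. Splitting the spectrum of $-A$ at $\lambda\ge\lambda_1$ gives
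\begin{equation}\label{eq:split}
|\langle f,\phi\rangle|\le\frac{\|f\|_{(m)}\|\phi\|_0}{m(\lambda)}+\lambda^{-1/2}\|f\|_0\|\phi\|_1 .
\end{equation}
We first show that the undisturbed system is unstable if the weight decays too fast.

\begin{proposition}\label{prop:weak}
Let $g(y)=|y|^{p-1}y$ with $p>1$. Let $m$ be a weight with $m(\lambda)=o(\lambda^{-\sigma/2})$ as $\lambda\to\infty$, where $\sigma>0$ and $\sigma\ge\frac2{p-1}-\frac n2$. Then there is a sequence of solutions with $u=0$, and of times $t_*$, along which $\|x_0\|_{(m)}\to0$ and $\|x(t_*)\|_{(m)}\gtrsim1$.
\end{proposition}

\begin{proof}
Fix an integer $k>\max\{\sigma,\frac2{p-1}\}$. We use the solutions in \eqref{eq:filled} with $\mathcal M=[1,\infty)$, so that $\rho\asymp M^{-(p-1)/2}$. They satisfy $\|x(t_*)\|_0\le\|x_0\|_0\lesssim MR^{n/2}$. Hence \eqref{eq:split} with $\phi=\chi_R$ and $\lambda=KR^{-2}$ gives
\[
MR^n\lesssim\frac{R^{n/2}\|x(t_*)\|_{(m)}}{m(KR^{-2})}+K^{-1/2}MR^n.
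\]
For a large fixed $K\ge\lambda_1$ we conclude that
\begin{equation}\label{eq:lowm}
\|x(t_*)\|_{(m)}\gtrsim MR^{n/2}\,m(KR^{-2}).
\end{equation}

If $\lambda^{k/2}m(\lambda)$ is bounded, take $R=R_0$ and let $M\to\infty$. Then $\|x_0\|_{(m)}\lesssim M\rho^k\to0$ and $\|x(t_*)\|_{(m)}\gtrsim M$.

Otherwise we choose $R$ by the classical device of P\'olya peaks. For $\varepsilon>0$ the function $m(\lambda)/(\lambda^{-k/2}+\varepsilon\lambda^{-\sigma/2})$ is bounded. Let $\lambda_*$ be a point where it is at least half of its supremum. As $\varepsilon\to0$ the supremum tends to infinity, and hence $\lambda_*\to\infty$. By the choice of $\lambda_*$,
\begin{equation}\label{eq:peak}
m(\lambda)\le2m(\lambda_*)\big[(\lambda_*/\lambda)^{k/2}+(\lambda_*/\lambda)^{\sigma/2}\big],\qquad\lambda\ge\lambda_1.
\end{equation}
Define $R$ and $M$ by $KR^{-2}=\lambda_*$ and $MR^{n/2}m(\lambda_*)=1$. Then $R\to0$ and
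\[
MR^{2/(p-1)}\ge MR^{\sigma+n/2}=R^\sigma/m(\lambda_*)\to\infty.
\]
So $M\to\infty$ and $R/\rho\to\infty$, and \eqref{eq:filled} is applicable. Now \eqref{eq:lowm} gives $\|x(t_*)\|_{(m)}\gtrsim1$, while \eqref{eq:peak} and \eqref{eq:filled} give $\|x_0\|_{(m)}\lesssim(\rho/R)^k+(\rho/R)^\sigma\to0$.
\end{proof}

\begin{theorem}\label{thm:spectral}
Let $\Omega\subset\R^n$ be a smooth bounded domain, $a\ge0$, and $g(y)=|y|^{p-1}y$ with $1<p<5$. Then the following assertions are equivalent.
\begin{enumerate}[label=(\roman*)]
\item System \eqref{eq:sys} is $L^2$-ISS in $\|\cdot\|_{(m)}$ for some weight $m$.
\item System \eqref{eq:sys} is $L^2$-ISS in $H^{-1/2}$.
\item $p\le1+\frac4{n+1}$ and $p<3$.
\end{enumerate}
In particular, the cubic equation is not $L^2$-ISS in $\|\cdot\|_{(m)}$ for any weight and any $n$.
\end{theorem}

\begin{proof}
By Example \ref{ex:power}, (ii) and (iii) are equivalent, and (ii) clearly implies (i). Assume that (i) holds and (iii) fails.

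\emph{Step 1: the input forces $m$ to decay.} Let $\alpha=\min\{1,\frac2{p-1}\}$ and $M=8^{-1/(p-1)}\ell^{-\alpha}$. Then $7h(M)\ell^2\le M$ for small $\ell$. Take $x_0=0$ and a smooth input $0\le u\le M$ that vanishes for $t\le1-2\ell^2$ and equals $M$ for $t\ge1-\ell^2$. Its norm in $L^2(0,1;U)$ is at most $C\ell^{1-\alpha}$. Lemma \ref{lem:layer} gives $\langle x(1),\Psi_\ell\rangle\gtrsim M\ell$. Lemma \ref{lem:kato} and Lemma \ref{lem:lin}(ii) with $s=0$ give
\[
\|x(1)\|_0\lesssim M\int_0^{2\ell^2}t^{-3/4}\dd t\lesssim M\ell^{1/2}.
\]
We insert this into \eqref{eq:split} with $\lambda=K\ell^{-2}$, and use \eqref{eq:Psi} and \eqref{eq:iss}:
\[
M\ell\lesssim\frac{\ell^{1/2}\,\gamma(C\ell^{1-\alpha})}{m(K\ell^{-2})}+K^{-1/2}M\ell.
\]
For a large fixed $K$ and all small $\ell$ it follows that
\begin{equation}\label{eq:decay}
m(K\ell^{-2})\lesssim\ell^{\alpha-1/2}\,\gamma(C\ell^{1-\alpha}).
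\end{equation}

\emph{Step 2: all cases except $n=1$, $p=3$.} If $3<p<5$, then $\alpha<1$, and \eqref{eq:decay} gives $m(\lambda)=o(\lambda^{-\sigma/2})$ with $\sigma=\frac2{p-1}-\frac12>0$. If $1+\frac4{n+1}<p\le3$, then \eqref{eq:decay} gives $m(\lambda)\lesssim\lambda^{-1/4}$. Here $\frac2{p-1}-\frac n2<\frac12$, so we can choose a positive $\sigma$ strictly between these two numbers. In both cases Proposition \ref{prop:weak} contradicts \eqref{eq:iss}.

\emph{Step 3: $n=1$ and $p=3$.} Again $m(\lambda)\lesssim\lambda^{-1/4}$. If also $m(\lambda)\gtrsim\lambda^{-1/4}$, then (ii) would hold, which is false. So there is a sequence $\lambda_*\to\infty$ along which $\eta=\lambda_*^{1/4}m(\lambda_*)\to0$. Considering $\lambda\ge\lambda_*$ and $\lambda\le\lambda_*$ separately, we see that
\[
m(\lambda)\lesssim\eta\lambda_*^{-1/4}+\lambda_*^{1/4}\lambda^{-1/2},\qquad\lambda\ge\lambda_1.
\]
Apply Lemma \ref{lem:mass} with $k=N=1$, $\rho=\eta\lambda_*^{-1/2}$, $M=1/(2\rho)$ and $\phi=\chi_{R_0}$. It gives
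\[
\|x_0\|_0\lesssim\rho^{-1/2},\quad\|x_0\|_{-1}\lesssim\rho^{1/2},\quad\|x(t_*)\|_{L^1}\lesssim1,\quad|\langle x(t_*),\phi\rangle|\gtrsim1.
\]
The first two bounds imply $\|x_0\|_{(m)}\lesssim\eta^{1/2}\to0$. By \eqref{eq:iss} we get $\|x(t_*)\|_{(m)}\to0$, so $\langle x(t_*),f\rangle\to0$ for every eigenfunction $f$ of $A$. The eigenfunction expansion of $\phi$ converges uniformly, and $x(t_*)$ is bounded in $L^1$. Hence $\langle x(t_*),\phi\rangle\to0$, a contradiction.
\end{proof}

\section{Concluding remarks \& open questions}

Theorem \ref{thm:spectral} concerns norms built from the generator, which are the usual choice in linear systems theory. A weight in space behaves differently, as the $L^1$-estimates of \cite{ZZ2} suggest. Let $\varphi>0$ be the first eigenfunction of $-A$. Every solution satisfies $(\partial_t-\Delta+a)x^2\le0$, so Green's formula gives
\[
\frac{\mathrm d}{\mathrm dt}\int_\Omega x^2\varphi\le-\lambda_1\int_\Omega x^2\varphi+\int_{\partial\Omega}u^2|\partial_\nu\varphi|.
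\]
Thus \eqref{eq:sys} is $L^2$-ISS in $L^2(\Omega,\varphi\,\mathrm d\xi)$ for every $g$ considered here. For the cubic equation this Hilbert space can take the role that \eqref{eq:claim} assigns to $H^{-1}$.

We have not determined the exact growth condition for $\sigma>1$, where \eqref{eq:abs} is no longer available. The restriction $p<5$ in Theorem \ref{thm:spectral} is what makes the exponent $\alpha-\frac12$ in \eqref{eq:decay} positive, and that theorem makes no claim for $p\ge5$. Finally, the monotonicity of $g$ is used in both directions of Theorem \ref{thm:main}. We do not know what replaces \eqref{G} under the sign condition $yg(y)\ge0$ alone.

\end{document}
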